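# Gradient descent for drifting least squares explores exactly when its step sizes are not square summable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms can save computation by tracking the least squares estimate with stochastic gradient descent (SGD) on uniformly replayed samples. The tracking error is usually treated as a cost, paid on top of a separate exploration scheme. We ask whether it can replace that scheme. Consider a linear bandit on the unit ball with Gaussian noise, and a learner who pulls each basis vector twice and then always plays greedily on the last SGD iterate. For regular step sizes $\gamma_n$ and almost every parameter, we prove that the regret is almost surely sublinear if and only if $\sum_n\gamma_n^2=\infty$. The usual Robbins–Monro condition is therefore exactly the condition for failure. We also give rates for smooth, positively curved action sets. After one initial phase whose length does not depend on the horizon, greedy play with $r\le d$ gradient steps per round has regret $\tilde O(d\sqrt{dT/r})$. For $r=d$ this is the minimax rate, whereas greedy play on the exact least squares solution can have linear regret. The rates rest on upper and lower bounds for the fluctuations of SGD under adaptive designs.

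## 1 Introduction

A learner picks points $x_1,x_2,\dots\in\mathbb R^d$ one at a time and observes $y_n=x_n^\top\theta^*+\xi_n$, where $\theta^*$ is unknown and $\xi_n$ is noise. The ordinary least squares (OLS) estimate is
$$\hat\theta_n=A_n^{-1}\sum_{i\le n}y_ix_i,\qquad A_n=\sum_{i\le n}x_ix_i^\top .$$
Keeping it up to date costs $O(d^2)$ per round. Korda, Prashanth and Munos [8] proposed to follow it with an $O(d)$ recursion, which they call fOLS-GD:
$$\theta_n=\theta_{n-1}+\gamma_n\,(y_{i_n}-x_{i_n}^\top\theta_{n-1})\,x_{i_n},\qquad i_n\sim\mathcal U(\{1,\dots,n\}).\tag{1}$$

Their main application is the linear bandit, in which $x_n$ is an action from a compact set $\mathcal D$ and $y_n$ is its reward. Write $G(\theta)\in\arg\max_{x\in\mathcal D}\theta^\top x$ and $x^*=G(\theta^*)$. The regret is $R_T=\sum_{n\le T}(x^*-x_n)^\top\theta^*$.

The analysis in [8] assumes that $\sum\gamma_n=\infty$, that $\sum\gamma_n^2<\infty$, and that $\lambda_{\min}(A_n)$ grows linearly. To secure the last condition, (1) is run inside the PEGE algorithm [15], which returns to a fixed basis of actions in exploration phases that never stop. This leads to our question.

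> *Can the tracking error of (1) do the exploring? That is, for which step sizes does the greedy rule $x_{n+1}=G(\theta_n)$ learn?*

There are reasons for doubt. On the ball, greedy play on $\hat\theta_n$ can stay on one line for ever, and so can greedy play on SGD without replay (Section 3). Moreover, (1) moves only along actions that have already been played, so its noise is weakest where exploration is most needed.

First, we answer the question exactly on the ball. Greedy fOLS-GD learns almost surely if and only if $\sum\gamma_n^2=\infty$ (Theorem 2). Two initial pulls of each basis vector suffice.

Second, we show that it can learn at the optimal rate. With $r\le d$ replayed steps per round and $\gamma_n\approx\sqrt{d/(rn)}$, the regret after an initial phase is $\tilde O(d\sqrt{dT/r})$ (Theorem 3). For $r=d$ this matches the $\Omega(d\sqrt T)$ lower bound of [15] up to logarithms.

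A heuristic explains the threshold. An iterate that fluctuates with variance $\gamma_n$ gathers information $\lambda\approx n\gamma_n$ in the directions orthogonal to $x^*$. Recursion (1) then contracts the error in those directions at rate $\gamma_n\lambda/n\approx\gamma_n^2$. This reasoning is circular, because the fluctuations themselves need information. The proofs remove the circularity.

**Related work.** Greedy play on exact estimates is known to suffer from incomplete learning, in control [10], in pricing [4] and in structured bandits [18]. It succeeds when diverse contexts supply the information [3, 6], and limiting the memory of the estimator can help in a scalar model [7]. SGD with dependent data is studied in [17]. Bandit methods built on SGD add exploration explicitly [5, 8, 14].

The idea that training noise explores is not ours. Mandt, Hoffman and Blei [13] interpret SGD on a fixed dataset as approximate posterior sampling. Schaul et al. [16] find experimentally that the rapid policy changes caused by replayed updates can replace $\varepsilon$-greedy exploration. Li et al. [12] study a similar effect of regularisation and early stopping.

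The closest regret bound is that of Abeille, Janz and Pike-Burke [2]. They obtain $O(d\sqrt T\log T)$ on smooth, strongly convex action sets by adding fresh perturbations of covariance $A_n^{-1}$ to the estimate. Like them, we show directly that the design grows. Their analysis does not apply here, for two reasons:

**(i)** we add no perturbation, and the noise of (1) has covariance proportional to $A_n$ rather than $A_n^{-1}$;

**(ii)** the fluctuations persist over many rounds, and they determine the design that in turn drives them.

## 2 Gradient Descent for Online Least Squares with Weak Excitation

In this section the design is arbitrary. In round $n$ the learner observes $(x_n,y_n)$ and then applies update (1) $r$ times, with independent indices and step size $\gamma_n$. Here $1\le r\le d$, and $\theta_n$ is the iterate at the end of the round. We write $e_n=\theta_n-\theta^*$ and $\beta_n=d\log^2n$. *Block $N$* consists of rounds $N+1,\dots,2N$.

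**Results.** Our standing assumptions are these.

**(B1)** $\gamma_n\in(0,1]$ is nonincreasing and $n\gamma_n$ is nondecreasing.

**(B2)** $\|x_n\|\le1$, and $x_n$ is a function of the past, including past iterates.

**(B3)** $\xi_n$ is standard normal and independent of the past.

Other noise variances reduce to (B3) by rescaling. The next theorem bounds the fluctuations within a block from both sides. It does not matter how $\theta_N$ was computed from the past.

**Theorem 1.** *There are absolute constants $C_0\ge1$ and $c_0>0$, and for each $K\ge1$ a constant $C_K$, with the following property. Assume (B1)–(B3), fix $K$ and $N\ge\max(d,3)$, and put*
$$\gamma=\gamma_N,\quad\beta=\beta_N,\quad\lambda=\lambda_{\min}(A_N),\quad\epsilon=\gamma\beta+\frac\beta\lambda\log(1+r\gamma\lambda).$$
*With probability at least $1-C_0N^{-2}$, both statements below hold whenever $\lambda\ge1$.*

*(i) If $C_0\epsilon\le1$, then every iterate of block $N$ has squared error at most $\|e_N\|^2+C_0\epsilon(1+\|e_N\|^2)$, and*
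$$\|e_{2N}\|^2\le\frac{\|e_N\|^2}{1+r\gamma\lambda/4}+C_0\epsilon(1+\|e_N\|^2).$$

*(ii) If $\|e_N\|^2\le K\gamma\beta$, $\ r\gamma\lambda\ge C_K\beta$ and $C_K\gamma\beta^2\le1$, then $\epsilon\le2\gamma\beta$. Moreover, for all unit vectors $g$ and all $b\in\mathbb R$,*
$$\frac1N\sum_{n=N}^{2N-1}(g^\top e_n-b)^2\ge\frac{c_0\gamma}{\log N}.$$

**Proof Sketch.** Unrolling (1) does not give a martingale, because future designs depend on past sampling errors. We use instead the resolvents $M=(I+\kappa A_n)^{-1}$, which can only decrease when data arrive.

For (i) we follow $e^\top Me$, while $\kappa$ decreases to zero at the time of interest.

For (ii) we follow the error $p$ of the proximal point of the least squares loss at the current iterate. The scalar $g^\top p-b$ obeys a noisy, *unstable* linear recursion with input $g^\top e-b$. Since $p$ stays bounded, this input must stabilise the recursion. As in minimum-energy control, it cannot do so while being small. Appendix A gives the details.

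**Rates.** Let $r=1$, and suppose the design guarantees $\lambda_{\min}(A_n)\ge12/\gamma_n$, where $\gamma_n\beta_n\to0$. Iterating (i) gives $\|e_n\|^2=O(\gamma_n\log^2n)$ almost surely. Polylogarithmic excitation is therefore enough for fOLS-GD, in place of the linear excitation assumed in [8]. The rate is within one logarithm of the bound of Lai and Wei [11] for exact least squares.

## 3 Greedy Bandits with Online GD

**Background.** The algorithm below is the SGD version of PEGE from [8], with the recurring exploration phases replaced by a single initial phase. All later data are greedy, and all data are replayed.

> **Algorithm 1: Greedy-GD**
>
> **Input:** a basis $b_1,\dots,b_d\in\mathcal D$, integers $m$ and $r$, and step sizes $\gamma_n$. Set $n_0=md$.
>
> *Initial phase.* Play the basis $m$ times in turn, and set $\theta_{n_0}=\hat\theta_{n_0}$.
>
> *Greedy phase.* For $n>n_0$: play $x_n=G(\theta_{n-1})$, observe $y_n$, and apply (1) $r$ times.

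In this section $\mathcal D$ is the unit ball, $d\ge2$, and the basis is orthonormal. Thus $G(\theta)=\theta/\|\theta\|$. At $\theta=0$ the last action is repeated.

Two close relatives of Algorithm 1 fail with probability one. Let $u=G(\theta_{n_0})$, which almost surely differs from $\pm x^*$. Suppose first that $\theta_n$ is replaced by $\hat\theta_n$. By induction $u$ remains an eigenvector of $A_n$, and every update is parallel to $u$. Every update is also parallel to $u$ if (1) always uses $i_n=n$. In both cases all greedy actions are $\pm u$, and the regret is linear.

**Results.** With replay, the outcome is decided by the step sizes.

**Theorem 2.** *Let $r=1$ and $m\ge2$, and assume (B1) and (B3). Suppose that $\gamma_n=O(n^{-\alpha})$ for some $\alpha>0$ and that $n\gamma_n^2$ is eventually monotone. Then the following holds for Lebesgue-almost every $\theta^*$.*

*(a) If $\sum\gamma_n^2=\infty$, then $\theta_n\to\theta^*$ and $R_T=o(T)$ almost surely.*

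*(b) If $\sum\gamma_n^2<\infty$, then $\liminf R_T/T>0$ with positive probability. In particular, the expected regret is linear.*

So Greedy-GD learns with $\gamma_n=(n\log n)^{-1/2}$. It fails with $\gamma_n=n^{-0.51}$, and with the step sizes $c/(4(c+n))$ of [8].

**Proof Sketch.** Let $w_n=A_n^{-1}\theta_n$ and $\tau_n=\operatorname{tr}A_n^{-1}$. Because the next action is parallel to $\theta_n$, it lowers $\tau_n$ by about $\|w_n\|^2$. As $\tau_n\ge0$, this forces $\sum\|w_n\|^2<\infty$.

On the other hand, $\|w_n\|$ is at least of order $\gamma_n$ much of the time unless learning is complete. If $\tau_n\not\to0$, replays of the initial samples kick it by that amount. If $\tau_n\to0$ but $e_n\not\to0$, the mean gradient pushes it by that amount. This gives (a).

For (b), we show that from a suitable state, the total remaining decrease of $\tau_n$ is controlled by the tail of $\sum\gamma_n^2$. Appendix B gives the details.

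## 4 Regret for Strongly Convex Bandits

We now allow general action sets, and strengthen the Lipschitz condition on $G$ used in [8].

**(B4)** $\sum_ib_ib_i^\top\succeq\mu I$.

**(B5)** There is a matrix $H$ with $\|H\|\le J$ and $x^*x^{*\top}+HH^\top\succeq\mu I$ such that $\|G(\theta^*+e)-x^*-He\|\le J\|e\|^2$ for $\|e\|\le1$.

Assumption (B5) holds for smooth convex bodies of positive curvature with the origin in their interior, whenever $\theta^*\ne0$. On the ball $H=(I-x^*x^{*\top})/\|\theta^*\|$, and $J,\mu$ are absolute constants if $1/2\le\|\theta^*\|\le2$.

**Theorem 3.** *Assume (B1)–(B5). There are a constant $C_*$ depending only on $J$ and $\mu$, and an absolute constant $C$, such that the following holds. Suppose that*
$$C_*\sqrt{\frac{d\log^3n}{rn}}\le\gamma_n\le\frac1{C_*d^2\log^5n}\qquad\text{for all }n\ge n_0.\tag{2}$$
*Then with probability at least $1-C/n_0^2$, for all $n,T\ge n_0$,*
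$$\|\theta_n-\theta^*\|^2\le C\gamma_n\beta_n,\qquad R_T\le2\|\theta^*\|n_0+CJ\sum_{n=n_0}^T\gamma_n\beta_n .$$
*With the smallest step sizes allowed by (2), one can take $n_0=\tilde O(d^5/r)$, and*
$$R_T\le2\|\theta^*\|n_0+O\big(d\sqrt{dT/r}\,\log^{7/2}T\big).$$

*Proof.* Put $K=16C_0$. Take $C_K$ large, and then $C_*$ large in terms of $C_K$, $J$ and $\mu$. Work on the event that Theorem 1 and the bounds (6) of Appendix A hold for every $N=2^jn_0$. We show by induction on $j$ that
$$\|e_N\|^2\le K\gamma_N\beta_N\qquad\text{and}\qquad r\gamma_N\lambda_{\min}(A_N)\ge C_K\beta_N.\tag{3}$$
We use the notation of Theorem 1. By (2), $\gamma\beta^2\log N\le1/C_*$.

For $N=n_0$ we have $\lambda\ge\mu N/d$. Using both sides of (2),
$$r\gamma\lambda\ge\frac{\mu\, rN\gamma^2}{d\gamma}\ge\mu C_*^3d^2\log^3N\ge C_K\beta .$$
In particular $\gamma\lambda\ge C_K$, so (6) gives $\|e_N\|^2\le Cd\log N/\lambda\le\gamma\beta$.

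Now assume (3) at $N$. Both parts of Theorem 1 apply, with $\epsilon\le2\gamma\beta$ and $\|e_N\|\le1$. By part (i), $\|e_n\|^2\le20C_0\gamma\beta$ throughout the block, and
$$\|e_{2N}\|^2\le K\gamma\beta/4+4C_0\gamma\beta=K\gamma\beta/2\le K\gamma_{2N}\beta_{2N}.$$

Let $v$ be a unit vector. By (B5), for $N\le n<2N$,
$$\big|v^\top x_{n+1}-v^\top x^*-(H^\top v)^\top e_n\big|\le20C_0J\gamma\beta .$$
If $\|H^\top v\|^2\ge\mu/2$, part (ii) shows that $v^\top x^*+(H^\top v)^\top e_n$ has root mean square at least $\sqrt{c_0\mu\gamma/(2\log N)}$ over the block. The remainder is at most half of this. Otherwise $(v^\top x^*)^2\ge\mu/2$, and then $|v^\top x_{n+1}|\ge\sqrt\mu/2$ throughout the block. Hence, for an absolute constant $c>0$,
$$\lambda_{\min}(A_{2N})\ge c\mu N\gamma/\log N.\tag{4}$$
By (2), $r\gamma_{2N}\lambda_{\min}(A_{2N})\ge c\mu C_*^2\beta/2\ge C_K\beta_{2N}$. This completes the induction and proves the bound on $\|e_n\|$.

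Finally, since $x_{n+1}$ maximises $\theta_n^\top x$,
$$(x^*-x_{n+1})^\top\theta^*\le(x_{n+1}-x^*)^\top e_n\le2J\|e_n\|^2 .$$
Summing over $n$ gives the regret bound. ∎

**Rates.** On the ball, a unit action $x$ has regret $\|\theta^*\|\|x-x^*\|^2/2$. So (4) gives $R_{2N}\ge\frac c2\mu\|\theta^*\|(d-1)N\gamma_N/\log N$, and the sum in Theorem 3 is tight up to logarithms. For $\gamma_n=n^{-\alpha}$ the regret exponent is $1-\alpha$ when $0<\alpha<1/2$. By Theorem 2(b), the regret is linear with positive probability when $1/2<\alpha\le1$. The best step sizes thus lie at the edge of failure.

**Dependence on $d$.** The updates of one round cost $O(rd)$. At $r=1$ the regret is $\tilde O(d^{3/2}\sqrt T)$. At $r=d$ the cost equals that of recursive least squares, and the regret is the minimax rate $\tilde O(d\sqrt T)$.

**Pricing.** The bound on $\|e_n\|$ holds for any rule $G$ satisfying (B5), whether or not it maximises $\theta^\top x$. One example is the myopic price for a decreasing linear demand curve with an interior optimum, where $x\propto(1,\text{price})$. The revenue lost per round is $O(\|e_n\|^2)$, so myopic pricing on the fOLS-GD iterate has regret $\tilde O(\sqrt T)$. With exact least squares the same rule can fail to learn [4].

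## 5 Conclusions

The sampling error of uniform replay can supply all the exploration that a smooth linear bandit needs. On the ball it does so exactly when the step sizes are not square summable, and with $d$ replays per round it attains the minimax rate.

The exact criterion is proved only for the ball, Gaussian noise and almost every parameter. We do not know whether the failure in Theorem 2(b) has probability one. We also leave open whether the factor $\sqrt{d/r}$ and the polynomial initial phase in Theorem 3 are necessary.

# Appendix

## A Proof of Theorem 1

Step 1 collects concentration bounds, Step 2 proves (i), and Step 3 proves (ii). Let $S_n=\sum_{i\le n}\xi_ix_i$ and $B_n=\sum_{i\le n}\xi_i^2x_ix_i^\top$. Constants $C,c$ may change from line to line.

### Step 1: Concentration

We use three standard facts.

**(T1)** Let $D_k$ be adapted with $|D_k|\le1/a$, and let $\mathbb E_k$ denote expectation given everything before step $k$. With probability at least $1-e^{-L}$, for all $t$,
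$$\sum_{k\le t}D_k\le\sum_{k\le t}(\mathbb E_kD_k+a\,\mathbb E_kD_k^2)+L/a .$$
This follows from Ville's inequality and $e^u\le1+u+u^2$ for $|u|\le1$.

**(T2)** [1, Theorem 1] With probability at least $1-\delta$, for all $n$,
$$\|S_n\|^2_{(I+A_n)^{-1}}\le2\log(1/\delta)+\log\det(I+A_n).$$

**(T3)** [20, Section 2] Let $X_k$ be adapted and $V_k$ predictable symmetric matrices with $\log\mathbb E_ke^{X_k}\preceq V_k$. Then $\operatorname{tr}\exp\sum_{k\le n}(X_k-V_k)$ is a supermartingale.

For $0\le u\le1$ we have $\log\mathbb Ee^{u\xi^2/4}\le u/2$ and $\log\mathbb Ee^{-u\xi^2/4}\le-u/5$. Apply (T3) with $X_k=\pm\xi_k^2x_kx_k^\top/4$. With probability at least $1-2\delta$, for all $n$,
$$\tfrac45A_n-4\log(d/\delta)I\preceq B_n\preceq2A_n+4\log(d/\delta)I.\tag{5}$$
Hence, outside an event of probability $CN^{-2}$, if $\lambda\ge1$ then for $N\le n\le2N$,
$$\max_{i\le n}\xi_i^2\le16\log N,\qquad\|S_n\|_{A_n^{-1}}^2\le Cd\log N,\qquad B_n\succeq\tfrac45A_n-12(\log N)I.\tag{6}$$

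Number the gradient steps of the block $k=1,\dots,rN$. For a step in round $n$, write $A=A_n$, $S=S_n$ and $\eta_k=\gamma_n/n$. Let $e$ be the error before the step and $\Delta$ its increment. By (B1), $\gamma/2\le\gamma_n\le\gamma$ and $\gamma/(4N)\le\eta_k\le\gamma/N$.

Put $\varrho^2=16\log N+\|e_N\|^2$. While (6) holds and $\|e\|\le2\varrho$, every residual $\xi_i-x_i^\top e$ is at most $3\varrho$ in absolute value. Thus
$$\mathbb E_k\Delta=\eta_k(S-Ae),\qquad\|\Delta\|\le3\varrho\gamma,\qquad\mathbb E_k\Delta\Delta^\top\preceq9\varrho^2\gamma\eta_kA.\tag{7}$$
We always apply (T1) conditionally on the first $N$ rounds, to processes stopped when one of the bounds in use first fails.

### Step 2: Upper bound

Fix $t\le rN$. For $0\le k\le t$ let $\kappa_k=\sum_{k<j\le t}\eta_j$ and $M_k=(I+\kappa_kA)^{-1}$. Here $A$ is the matrix of step $k$, and $A=A_N$ for $k=0$. Let $W_k$ be the squared $M_k$-norm of the error after step $k$. Then $W_t$ is the squared error after step $t$, and $W_0\le\|e_N\|^2/(1+\kappa_0\lambda)$.

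The matrices $A$ increase with $k$, and for $u\ge0$,
$$\frac1{1+\kappa u}-\frac1{1+(\kappa+\eta)u}\le\frac{\eta u}{1+\kappa u}.$$
Therefore $M_k\preceq M_{k-1}+\eta_kM_kA$. With $q_k=e^\top M_kAe$, this gives
$$W_k-W_{k-1}\le\eta_kq_k+D_k+D_k',\qquad D_k=2e^\top M_k\Delta,\quad D_k'=\Delta^\top M_k\Delta .$$
We have $2e^\top M_kS\le q_k/2+2S^\top A^{-1}M_kS$. So (6) and (7) give
$$\mathbb E_kD_k\le-\tfrac32\eta_kq_k+\frac{C\eta_kd\log N}{1+\kappa_k\lambda},\qquad\mathbb E_kD_k^2\le36\varrho^2\gamma\eta_kq_k,\qquad|D_k|\le12\varrho^2\gamma .$$
Since $A\preceq2NI$, we also have
$$0\le D_k'\le9\varrho^2\gamma,\qquad\mathbb E_kD_k'\le9\varrho^2\gamma d\,\frac{2N\eta_k}{1+2N\kappa_k}.$$

Apply (T1) to $D_k$ and to $D_k'$, with $a=1/(72\varrho^2\gamma)$ and $L=4\log N$. The terms in $q_k$ cancel, and $a\,\mathbb E_k(D_k')^2\le\mathbb E_kD_k'$. For $u\le2N$ we have $\eta_ku\le2$, so
$$\sum_k\frac{\eta_ku}{1+\kappa_ku}\le3\sum_k\frac{\eta_ku}{1+\kappa_{k-1}u}\le3\log(1+r\gamma u).$$
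Using this with $u=\lambda$ and with $u=2N$, we obtain
$$W_t\le W_0+\frac{Cd\log N}\lambda\log(1+r\gamma\lambda)+C\varrho^2\gamma d\log N\le W_0+C_0\epsilon(1+\|e_N\|^2).$$

Take a union bound over the at most $N^2$ values of $t$. If $C_0\epsilon\le1$, the right side is at most $4\varrho^2$. By induction on $t$, the condition $\|e\|\le2\varrho$ then never fails. For $t=rN$ we have $\kappa_0\ge r\gamma/4$. This proves (i).

### Step 3: Lower bound

In this step $C$ may depend on $K$ but not on $C_K$, which is chosen last.

Since $r\le d$, the hypotheses give $\gamma\lambda\ge C_K\log^2N$. As $r\gamma\lambda\le N^2$, it follows that $\epsilon\le2\gamma\beta$. By (i), every error in the block satisfies $\|e\|^2\le C\gamma\beta\le1/8$. We also have
$$\varrho^2\le17\log N,\qquad3\varrho\gamma\le\sqrt\gamma,\qquad1/N\le1/\lambda\le\gamma,\qquad B_n\succeq A_n/2 .$$
Since $(\xi_i-x_i^\top e)^2\ge\xi_i^2/2-\|e\|^2$,
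$$\mathbb E_k\Delta\Delta^\top\succeq\gamma\eta_kA/16.\tag{8}$$

Fix a unit vector $g$, a number $b\in[-1,1]$ and $0<\kappa\le1/\lambda$. In terms of the current $A$, $S$ and $e$, define
$$M=(I+\kappa A)^{-1},\quad p=M(e+\kappa S),\quad Y=g^\top p-b,\quad\psi=g^\top e-b,\quad s=g^\top M(I-M)g .$$
We follow $f(Y)$ through the block, where $f(y)=\sqrt{y^2+\gamma}$ is convex and 1-Lipschitz. Since $p=Me+(I-M)A^{-1}S$, we have $\|p\|\le C\sqrt{\gamma\beta}$. So the net change of $f(Y)$ over the block is at most $C\sqrt{\gamma\beta}$. Each probabilistic bound below fails with probability at most $e^{-L}$, where $L=Cd\log N$.

*Arrival of a sample.* When $(x,\xi)$ arrives, $M$ becomes $M'$, and $Y$ changes by $\kappa(g^\top M'x)(\xi-x^\top p)$. By convexity, $f(Y)$ changes by at least $f'(Y)$ times this amount.

By the Sherman–Morrison formula, $M-M'\succeq\kappa M'xx^\top M'$. Hence $\sum\kappa(g^\top M'x)^2\le1$ over the block. The terms containing $\xi$ thus form a conditionally Gaussian martingale of total variance at most $\kappa\le\gamma$. Their sum is at least $-\sqrt{2\gamma L}$.

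For the other terms, $\kappa M\preceq A^{-1}$ and $M\preceq I$ give
$$\kappa(x^\top p)^2\le2\|x\|_{A^{-1}}^2\big(\|e\|^2+\kappa\|S\|_{A^{-1}}^2\big)\le C\gamma\beta\|x\|^2_{A^{-1}} .$$
Moreover $\sum\|x_n\|^2_{A_{n-1}^{-1}}\le2\log(\det A_{2N}/\det A_N)\le Cd\log N$. By Cauchy–Schwarz, all arrivals together change $f(Y)$ by at least $-C\sqrt\gamma\,\beta$.

*Gradient steps.* A step changes $Y$ by $\delta=g^\top M\Delta$, and $|\delta|\le\sqrt\gamma$. We have $p-e=\kappa M(S-Ae)$ and $\kappa MAM=M(I-M)$. So (7) and (8) give
$$\mathbb E_k\delta=\frac{\eta_k}\kappa(Y-\psi),\qquad\frac{\gamma\eta_ks}{16\kappa}\le\mathbb E_k\delta^2\le\frac{9\varrho^2\gamma\eta_ks}\kappa .$$
Now $f''=\gamma/f^3$, and $f\le2f(Y)$ between $Y$ and $Y+\delta$. Taylor's theorem and $Y\psi\le(Y^2+\psi^2)/2$ yield
$$\mathbb E_k[f(Y+\delta)-f(Y)]\ge\frac{\eta_k}\kappa\Big[\frac{Y^2-\psi^2}{2f(Y)}+\frac{\gamma^2s}{256f(Y)^3}\Big]\ge\frac{\eta_k}{\kappa\sqrt\gamma}\Big[\frac{\gamma s}{800}-\frac{\psi^2}2\Big].$$
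For the last inequality, use the term in $Y^2$ when $Y^2\ge\gamma$, and the term in $s$ otherwise.

Apply (T1) to $f(Y)-f(Y+\delta)$ with $a=1/(14400\varrho^2\sqrt\gamma)$. The variance term uses up at most half of $\gamma s/800$, and $L/a\le C\sqrt\gamma\,\beta$. Adding the arrivals and comparing with the net change of $f(Y)$, we get
$$\sum_k\eta_k\Big[\frac{\gamma s_k}{1600}-\frac{\psi_k^2}2\Big]\le C\kappa\gamma\beta.\tag{9}$$

*Summing over scales.* By a union bound, (9) holds for all $g$ and $b$ in $1/N$-nets of the sphere and of $[-1,1]$, and for all $\kappa=2^{-j}/\lambda$ with $0\le j\le\log_2(2N)$.

For each eigenvalue $u$ of $A$, one of these $\kappa$ has $\kappa u\in[1,2)$, and then $\kappa u/(1+\kappa u)^2\ge2/9$. So the values of $s_k$ sum over $\kappa$ to at least $2/9$, while $\psi_k$ does not depend on $\kappa$. Summing (9) over $\kappa$ gives
$$(2+\log_2N)\sum_k\eta_k\psi_k^2\ge\frac{\gamma}{3600}\sum_k\eta_k-\frac{C\gamma\beta}\lambda .$$
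Since $\sum\eta_k\ge r\gamma/4\ge C_K\beta/(4\lambda)$, the last term is at most half the one before it. As $\eta_k\le\gamma/N$, we obtain
$$\frac1{rN}\sum_k\psi_k^2\ge\frac{c\gamma}{\log N}$$
with $c$ absolute.

It remains to pass from the nets to all $g$ and $|b|\le1$, and from each iterate to the one at the start of its round. This changes $\psi_k$ by at most $2/N+3\varrho r\gamma$, whose square is at most $C\gamma\beta^2\cdot\gamma/\log N$. For large $C_K$ the root mean square therefore falls by at most a half. Finally, the minimising $b$ is the mean of the $g^\top e_n$, which lies in $[-1,1]$. This proves (ii). ∎

## B Proof of Theorem 2

Step 1 gives bounds and identities valid for all the step sizes considered. Steps 2 and 3 prove (a), and Step 4 proves (b). Let $\mathbb E_n$ denote expectation given $\theta^*$ and everything before the draw of $i_n$. Put
$$\eta_n=\gamma_n/n,\qquad\Delta_n=\theta_n-\theta_{n-1},\qquad\tau_n=\operatorname{tr}A_n^{-1},\qquad\tau_\infty=\lim\tau_n .$$

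### Step 1: Preliminaries

*The norm of the error converges.* For $r=1$ we have $\epsilon\le2\gamma_N\beta_N$. Iterate Theorem 1(i) along $N,2N,4N,\dots$ and use $\gamma_n=O(n^{-\alpha})$. There is a deterministic sequence $\delta_N\to0$ such that, for large $N$, with probability at least $1-CN^{-2}$,
$$\sup_{n\ge N}(1+\|e_n\|^2)\le(1+\delta_N)(1+\|e_N\|^2).\tag{10}$$
By Borel–Cantelli, (10) almost surely holds for all large $N$. So $\|e_n\|$ converges to a finite limit $\rho$.

*Least squares converges.* We use the Bayesian embedding of Sternby [19] and Kumar [9]. Give $\theta^*$ the prior $\mathcal N(0,I)$. The posterior after $n$ rounds is $\mathcal N(\bar\theta_n,(I+A_n)^{-1})$, where $\hat\theta_n=(I+A_n^{-1})\bar\theta_n$. The martingale $\bar\theta_n$ converges, so $\hat\theta_n$ does too. Doob's inequality gives
$$\mathbb E\sup_{n\ge n_0}\|\hat\theta_n\|^2\le16d.\tag{11}$$
Given all the data, $\theta^*$ has law $\mathcal N(\bar\theta_\infty,P)$, where $P=\lim(I+A_n)^{-1}$.

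If $\tau_\infty=0$, then $P=0$ and $\hat\theta_n\to\theta^*$. Otherwise $P$ has a unit eigenvector $v$ with eigenvalue $\zeta>0$. From $(I+A_n)^{-1}\succeq\zeta vv^\top$ we get $v^\top A_nv\le1/\zeta$, so $v^\top x_n\to0$. But $v^\top\theta^*\ne0$ almost surely, so $x_n$ eventually stays away from $x^*$. By Fubini's theorem, for almost every $\theta^*$, almost surely $\hat\theta_n$ converges and
$$\tau_\infty=0\ \Rightarrow\ \hat\theta_n\to\theta^*,\qquad\tau_\infty>0\ \Rightarrow\ \liminf R_T/T>0.\tag{12}$$

*Two identities.* Let $w_n=A_n^{-1}\theta_n$. For $n>n_0$ let $h_n=x_n^\top A_n^{-1}x_n$, which lies in $[1/n,1/2]$. We have $A_n^{-1}x_n=(1-h_n)A_{n-1}^{-1}x_n$, and $\theta_{n-1}$ is a multiple of $x_n$. Hence
$$w_n=(1-h_n)w_{n-1}+A_n^{-1}\Delta_n,\qquad(1-h_n)\|w_{n-1}\|^2=\|\theta_{n-1}\|^2(\tau_{n-1}-\tau_n).\tag{13}$$
Since $\theta_n$ is bounded, the second identity gives
$$\sum_n\|w_n\|^2<\infty\quad\text{almost surely.}\tag{14}$$

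*Bounded rounds.* Let $\Sigma_n=\sum_{i\le n}(y_i-x_i^\top\theta_{n-1})^2x_ix_i^\top$, so that $\mathbb E_n\Delta_n\Delta_n^\top=\gamma_n\eta_n\Sigma_n$. Call round $n$ *$K$-bounded* if
$$\|\theta_{n-1}\|\le K,\qquad\|\hat\theta_n\|\le K,\qquad\Sigma_n\preceq KA_n .$$
This property is known before $i_n$ is drawn. In such a round,
$$\mathbb E_nA_n^{-1}\Delta_n=\eta_n(\hat\theta_n-\theta_{n-1}),\qquad\mathbb E_n\|A_n^{-1}\Delta_n\|^2\le K\gamma_n\eta_n\tau_n.\tag{15}$$
We have $\Sigma_n\preceq2B_n+2\|e_{n-1}\|^2A_n$. So by (5), for almost every $\theta^*$, there is almost surely an integer $K$ for which all greedy rounds are $K$-bounded.

### Step 2: If $\sum\gamma_n^2=\infty$, the information diverges

Fix $\theta^*$ outside the null set of Step 1, and fix an integer $K$. Constants may now depend on $K$, $d$ and $\theta^*$.

Consider the blocks $N=2^jn_0$. Write $\gamma=\gamma_N$ and $\pi_n=\prod_{N<k\le n}(1-h_k)^{-1}$. Call round $n$ of the block *tame* if it is $K$-bounded, if $\sum_{N<k\le n}h_k\le10d$, and if
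$$\max_{i\le2d}\big\|(y_i-x_i^\top\theta_{n-1})A_n^{-1}x_i\big\|\ge1/K.\tag{16}$$
In a tame round $1\le\pi_n\le e^{20d}$.

**Claim.** *There is $c>0$ such that for large $N$, given the first $N$ rounds, the following has probability at least $1/6$: either block $N$ contains a round that is not tame, or*
$$\sum_{n=N}^{2N-1}\|w_n\|^2\ge cN\gamma^2.\tag{17}$$

To prove it, put $v_n=\pi_nw_n$. By (13), $v_n-v_{n-1}=\pi_nA_n^{-1}\Delta_n$. In a tame round, the index attaining (16) is drawn with probability at least $1/(2N)$. If it is drawn, then $\|v_n-v_{n-1}\|\ge\gamma/(2K)$, so one of $v_{n-1}$ and $v_n$ has norm at least $\gamma/(4K)$.

Let $\nu$ be the first $n\ge N$ with $\|v_n\|\ge\gamma/(4K)$. With probability at least $1-e^{-1/4}>1/5$, either $\nu\le3N/2$ or some round up to $3N/2$ is not tame.

Follow $v_n$ for $\varepsilon N$ rounds after $\nu$, stopping at a round that is not tame. By (15), its total drift is at most $C\varepsilon\gamma$, and its martingale part has variance at most $C\varepsilon\gamma^2$. For a small constant $\varepsilon<1/4$, Doob's inequality shows that it moves by less than $\gamma/(8K)$ with probability at least $5/6$. This proves the claim.

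We now count blocks. Since $h_n\le\log(\det A_n/\det A_{n-1})$, the sum of $h_n$ over the first $j$ blocks is at most $dj\log2$. So the blocks in which $\sum h_n>10d$ have upper density less than $0.07$. By the strong law for martingales, the blocks in which the event of the claim occurs almost surely have lower density at least $1/6$.

Suppose that all late rounds are $K$-bounded and satisfy (16). Then (17) holds on a set of blocks of positive lower density. The numbers $N\gamma_N^2$ are eventually monotone in $j$, and their sum diverges by Cauchy condensation. So their sum over any set of positive lower density also diverges. This contradicts (14), and the supposition therefore has probability zero for each $K$.

Finally, suppose $\tau_\infty>0$. In every round some basis vector has $\|A_n^{-1}b_k\|\ge\tau_\infty/d$. Its first two rewards almost surely differ, so one of their two residuals is at least $\min_k|y_k-y_{k+d}|/2>0$ in absolute value. Thus (16) holds in all rounds for some $K$. We conclude that $\tau_\infty=0$ almost surely, and by (12), $\hat\theta_n\to\theta^*$.

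### Step 3: If $\sum\gamma_n^2=\infty$, the iterate converges

Repeat Step 2 with (16) replaced by
$$e_{n-1}^\top(\theta_{n-1}-\hat\theta_n)\ge1/K\qquad\text{and}\qquad\tau_n\le\varepsilon,\tag{18}$$
where $\varepsilon$ is a small constant chosen below. By Step 2, the two left sides tend to $\rho^2$ and $0$. So if $\rho>0$, then (18) holds in all late rounds for some $K$. The counting argument is unchanged, and it suffices to prove the claim under (18).

Let $Z_n=(\theta^*-\theta_n/2)^\top w_n$ and $X_n=\pi_nZ_n$. Since $A_n^{-1}\theta_{n-1}=(1-h_n)w_{n-1}$,
$$X_n-X_{n-1}=\pi_n\Big(-e_{n-1}^\top A_n^{-1}\Delta_n-\tfrac12\|\Delta_n\|^2_{A_n^{-1}}\Big).$$
In a tame round, $\|\Delta_n\|^2_{A_n^{-1}}$ is at most $Kd\gamma^2$ and has mean at most $Kd\gamma\eta_n$. By (15) and (18), for large $N$,
$$\mathbb E_n(X_n-X_{n-1})\ge\frac\gamma{8KN},\qquad\mathbb E_n(X_n-X_{n-1})^2\le\frac{C(\varepsilon+\gamma^2)\gamma^2}N .$$

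Choose $\varepsilon$ small, and stop at the first round that is not tame. By Doob's inequality, with probability at least $1/6$ the martingale part of $X_n-X_N$ stays within $\gamma/(96K)$ of zero. If in addition all rounds are tame, then $X_t-X_s\ge\gamma/(48K)$ whenever $t-s\ge N/3$.

In that case $|X_n|\ge\gamma/(96K)$ on the whole first third or the whole last third of $\{N,\dots,2N-1\}$. Since $|X_n|\le C\|w_n\|$, this gives (17). Hence $\rho=0$ almost surely, which proves (a).

### Step 4: If $\sum\gamma_n^2<\infty$, the information can stay bounded

Give $\theta^*$ the prior of Step 1. Let $\mathbb P^N$ be the joint law conditioned on the event that no initial sample is replayed in rounds $n_0+1,\dots,N$. This event has positive probability and involves only the indices. So (5), (10) at this $N$, and (11) remain valid under $\mathbb P^N$. We shall show that
$$\mathbb P^N(\tau_\infty>0)\to1\qquad(N\to\infty).\tag{19}$$
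It follows that the set of $\theta^*$ for which $\tau_\infty=0$ almost surely has prior measure zero. Then (12) gives (b).

*The state at time $N$.* Let $u=G(\theta_{n_0})$. Under $\mathbb P^N$, up to time $N$ all iterates are multiples of $u$ and all greedy actions are $\pm u$. Thus
$$A_N=mI+(N-n_0)uu^\top,\qquad\tau_N\ge1/m,\qquad\|w_N\|\le\|\theta_N\|/(N-n_0).$$
With weights $\omega_n=\gamma_n\prod_{n<k\le N}(1-\gamma_k)$, which sum to at most one,
$$u^\top e_N=u^\top e_{n_0}\prod_{n_0<n\le N}(1-\gamma_n)+\sum_{n_0<n\le N}\omega_n\tilde\xi_{i_n}.$$
Here the $\tilde\xi_i=(u^\top x_i)\xi_i$ are independent standard normals, independent of the indices.

For $k<n$ we have $\mathbb P^N(i_k=i_n)=1/(n-n_0)$. So the last sum has variance at most $\sum\omega_n(\gamma_n+2/(n-n_0))$. This tends to zero, because $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The product tends to zero as well. Hence $\theta_N-uu^\top\theta^*\to0$ in probability.

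*Later rounds are bounded.* The law of $(u,\theta^*)$ does not depend on $N$, and $u^\top\theta^*\ne0$ almost surely. By (10), with probability tending to one,
$$\sup_{n\ge N}\|e_n\|^2\le\|\theta^*\|^2-(u^\top\theta^*)^2/2 .$$
In that case $(u^\top\theta^*)^2/(4\|\theta^*\|)\le\|\theta_n\|\le2\|\theta^*\|$ for all $n\ge N$.

Let $\Omega_n$ be the event that every round $k\in(N,n]$ is $K$-bounded and has $\|\theta_{k-1}\|\ge1/K$. By the last bound, (5) and (11), for each $\delta>0$ there is a $K$ such that $\mathbb P^N(\bigcap_n\Omega_n)\ge1-\delta$ for all large $N$.

*Little information is added.* On $\Omega_n$, (13), (15) and $h_n\ge1/n$ give
$$\begin{aligned}\mathbb E_n\big[n\|w_n\|^2\big]&\le n(1-1/n)^2\|w_{n-1}\|^2+4K\gamma_n\|w_{n-1}\|+Kd\gamma_n^2\\&\le(n-1)\|w_{n-1}\|^2-\tfrac14\|w_{n-1}\|^2+(16K^2+Kd)\gamma_n^2 .\end{aligned}$$
The events $\Omega_n$ decrease, so summing gives
$$\frac14\sum_{n>N}\mathbb E^N\big[\|w_{n-1}\|^2\mathbf 1_{\Omega_n}\big]\le\frac{NK^2}{(N-n_0)^2}+(16K^2+Kd)\sum_{n>N}\gamma_n^2\longrightarrow0 .$$
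On $\bigcap_n\Omega_n$, (13) gives $\tau_N-\tau_\infty\le K^2\sum_{n>N}\|w_{n-1}\|^2$. Since $\tau_N\ge1/m$, Markov's inequality yields $\liminf_N\mathbb P^N(\tau_\infty>0)\ge1-\delta$. This proves (19). ∎

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). *ALT*, 2025. arXiv:2502.08870.
3. H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
4. A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 2014.
5. Q. Ding, C.-J. Hsieh and J. Sharpnack. An efficient algorithm for generalized linear bandit: online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.
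6. S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
7. N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 2018.
8. N. Korda, Prashanth L. A. and R. Munos. Fast gradient descent for drifting least squares regression, with application to bandits. arXiv:1307.3176.
9. P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control*, 1990.
10. T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.
11. T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
12. T. Li et al. RIE-Greedy: regularization-induced exploration for contextual bandits. arXiv:2603.11276.
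13. S. Mandt, M. D. Hoffman and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
14. N. Rajaraman and Y. Han. Interactive learning of single-index models via stochastic gradient descent. arXiv:2602.17876.
15. P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
16. T. Schaul, A. Barreto, J. Quan and G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.
17. Y. Shen, Y. Zhang and W.-X. Zhou. SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.
18. A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure. arXiv:2503.04010.
19. J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 1977.
20. J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
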